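# A Short Proof of Asymptotic Optimality in Multi-Objective Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian bandit whose arms return $M$-dimensional rewards, in which a learner must name the best arm of each coordinate with error probability at most $\delta$. Chen, Karthik, Chee and Tan (2025) designed the algorithm MO-BAI for this task. Their main theorem says that, as $\delta\downarrow0$, its stopping time is within a factor $1+\eta$ of the instance-dependent lower bound, both in expectation and almost surely, where $\eta>0$ is a parameter of the algorithm. We give a short, self-contained proof of this theorem, with the algorithm and the assumptions unchanged. Two identities for the function $xy/(x+y)$ show that, after an integrable random time, every round adds nearly the optimal amount of information. Summing over rounds then gives both assertions at once. The argument needs no curvature estimates, and its only probabilistic input is the Gaussian tail bound. It also shows that the theorem holds without the algorithm's doubling schedule.

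## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses one of $K$ arms and observes a noisy reward. In the multi-objective model of Drugan and Nowé (2013), the reward is a vector whose $M$ coordinates are called *objectives*. Different objectives can have different best arms, but one sequence of pulls has to serve them all. Chen et al. (2025) asked how many pulls are needed to find all $M$ best arms at a given confidence level. They answered the question asymptotically with a lower bound and an algorithm, MO-BAI. This paper concerns their main theorem, which bounds the stopping time of MO-BAI.

**Motivation.** MO-BAI is easy to describe: it solves one linear program per round and tracks the solutions. Its analysis, however, takes thirteen lemmas. One part of the algorithm, the rule that the estimates used for sampling are refreshed only at powers of two, was introduced to control errors in that analysis. A direct proof makes the guarantee easier to check and shows which parts of the design it depends on.

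### 1.1 Overview of Existing Works

For a single objective, Garivier and Kaufmann (2016) attained the lower bound by solving a max-min problem in every round and tracking its solution. Degenne et al. (2019) replaced the exact solution by no-regret play, and analysed the information accumulated over the rounds. Our proof shares this cumulative viewpoint. Wang et al. (2021) used a Frank–Wolfe step adapted to the non-smooth objective. Frank–Wolfe ideas also underlie the recent methods of Liu et al. (2025) and Das et al. (2027). The sampling rules in these works differ from that of MO-BAI.

For a fixed, known instance, the update of MO-BAI is a case of the basic linearisation method of Vladarean et al. (2023). They analyse that method, for other step sizes, through a generalisation of the curvature constant in Jaggi (2013). With step size $1/t$, it is a familiar device to multiply the Frank–Wolfe recursion by $t$ so that it telescopes; see, for example, Das et al. (2027, Appendix I.3). Our use of unnormalised allocations is a form of this device.

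The closest work is the original proof of Chen et al. (2025, Appendix F), which is the only earlier proof of the theorem known to us. It bounds a curvature constant through Hessians, and derives a recursion for the optimality gap of the *empirical* objective. That objective changes whenever the estimates are refreshed, so the recursion is solved by an induction that sums the resulting errors along the doubling schedule. Uniform continuity then transfers the conclusion to the test statistic. A further argument, with several random times and a martingale inequality, gives the bound in expectation.

We keep three ideas from that proof: comparing the value of the linear program with the optimal value, mixing an allocation with the uniform one to obtain the factor $1+\eta$, and bounding the stopping time by a deterministic term plus an integrable random time.

### 1.2 Our Contributions

We prove the theorem of Chen et al. (2025) in full from three short lemmas. The simplification has two sources.

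First, we follow the *true* objective, evaluated at the running sum of the proportions chosen by the algorithm. This function never changes, so there are no refresh errors to sum. The estimates matter only within a single round, where they cost a factor close to one.

Second, we compute the one-round increase of each term of this objective exactly. It is at least the increase predicted by the linear program, up to another factor close to one. This replaces the curvature constants, their empirical versions and the recursion.

The outcome is one pathwise inequality, (14) below, which holds for all $\delta$ simultaneously and implies both parts of the theorem. No result from the works cited above is assumed in the proof.

## 2 Preliminaries and Problem Setup

Write $[n]=\{1,\dots,n\}$. Let $\Gamma$ be the probability simplex in $\mathbb R^K$, let $\mathbf 1$ be the all-ones vector, and let $\mathbf e_i$ be the $i$th basis vector. Inequalities between vectors are coordinatewise.

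There are $K\ge2$ arms and $M\ge1$ objectives. An *instance* is an array $v=(\mu_{i,m})\in\mathbb R^{K\times M}$. The $n$th pull of arm $i$ returns $(X_{i,m}(n))_{m\in[M]}$, where the variables $X_{i,m}(n)\sim\mathcal N(\mu_{i,m},1)$ are independent. This is the usual reward-stack construction of a bandit (Lattimore and Szepesvári, 2020, Chapter 4).

Let $\mathcal P$ be the set of instances in which every objective $m$ has a unique best arm $i_m^*(v)$. For $v\in\mathcal P$, put
$$
I^*(v)=(i_m^*(v))_{m\in[M]},\qquad \Delta_{i,m}(v)=\mu_{i_m^*(v),m}-\mu_{i,m}.
$$

A policy pulls arms $A_1,A_2,\dots$ adaptively, stops at a time $\tau_\delta$, and outputs an estimate of $I^*(v)$. It is *$\delta$-PAC* if, for every $v\in\mathcal P$, it stops almost surely and errs with probability at most $\delta$. We write $\mathbf N_t=(N_{i,t})_{i\in[K]}$ for the numbers of pulls after $t$ rounds, and $\widehat v(t)$ for the array of empirical means at that time. Once every arm has been pulled, ties between empirical means have probability zero, and we disregard them.

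## 3 Lower Bound

Let $\phi(x,y)=xy/(x+y)$ for $x,y\ge0$, with $\phi(0,0)=0$. For $v\in\mathcal P$ and $\mathbf x\in[0,\infty)^K$, define
$$
g_v^{(i,m)}(\mathbf x)=\frac{\Delta_{i,m}^2(v)}{2}\,\phi\big(x_i,x_{i_m^*(v)}\big),
\qquad
g_v(\mathbf x)=\min_{m\in[M]}\ \min_{i\ne i_m^*(v)}g_v^{(i,m)}(\mathbf x).
\tag{1}
$$
The complexity of the instance is given by $c^*(v)^{-1}=\sup_{\omega\in\Gamma}g_v(\omega)$. Chen et al. (2025, Proposition 3.1) show that every $\delta$-PAC policy satisfies $\mathbb E_v[\tau_\delta]\ge c^*(v)\log(1/(4\delta))$. We quote this bound only as the benchmark for Theorem 4.1.

The function $\phi$ is continuous, nonnegative, nondecreasing in each argument and homogeneous of degree one. The same is therefore true of $g_v$, as is well known (cf. Liu et al., 2025, Lemma 1). In particular, for $\lambda>0$ and $\mathbf x,\mathbf y\in[0,\infty)^K$,
$$
\mathbf x\ge\lambda\mathbf y\quad\Longrightarrow\quad g_v(\mathbf x)\ge\lambda\,g_v(\mathbf y).
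\tag{2}
$$

## 4 Achievability: The MO-BAI Algorithm

We recall the algorithm of Chen et al. (2025, Section 4). Fix $\eta>0$, and put
$$
\kappa=\frac{\eta}{K(1+\eta)},\qquad \Gamma^{(\eta)}=\{\omega\in\Gamma:\omega\ge\kappa\mathbf 1\}.
$$
For $\omega,\mathbf s\in\Gamma^{(\eta)}$, the surrogate of $g_v$ is obtained by linearising each term of (1) at $\omega$:
$$
h_v(\omega,\mathbf s)=\min_{m\in[M]}\ \min_{i\ne i_m^*(v)}\Big\{g_v^{(i,m)}(\omega)+\big\langle\nabla g_v^{(i,m)}(\omega),\,\mathbf s-\omega\big\rangle\Big\}.
\tag{3}
$$

### 4.1 Surrogate Proportion and Arm Selection Rule

The first $K$ rounds pull every arm once. The algorithm maintains a *buffer* $\mathbf B_t\in\mathbb R^K$, starting from $\mathbf B_K=\mathbf 0$. For $t\ge K$, write
$$
\mathbf W_t=\mathbf N_t+\mathbf B_t,\qquad \widehat\omega_t=\mathbf W_t/t.
$$
Round $t>K$ uses the data collected up to time $d_t=\max\{l_t-1,K\}$, where $l_t$ is the largest power of two not exceeding $t$. The algorithm chooses a *surrogate proportion*
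$$
\mathbf s_t\in\operatorname*{argmax}_{\mathbf s\in\Gamma^{(\eta)}}\ h_{\widehat v(d_t)}(\widehat\omega_{t-1},\mathbf s).
\tag{4}
$$
It then pulls an arm and updates the buffer according to
$$
A_t\in\operatorname*{argmax}_{i\in[K]}\ [\mathbf B_{t-1}+\mathbf s_t]_i,
\qquad
\mathbf B_t=\mathbf B_{t-1}+\mathbf s_t-\mathbf e_{A_t}.
\tag{5}
$$
Ties in (4) and (5) may be broken by any fixed measurable rule.

These definitions give $\mathbf W_K=\mathbf 1$ and $\mathbf W_t=\mathbf W_{t-1}+\mathbf s_t$. Thus $\widehat\omega_t$ is a convex combination of $\mathbf 1/K,\mathbf s_{K+1},\dots,\mathbf s_t$, and so lies in $\Gamma^{(\eta)}$. Also, $l_t\ge(t+1)/2$ gives $d_t\ge(t-1)/2\ge t/3$ for all $t>K$.

### 4.2 Stopping and Recommendation Rules

The test statistic and the threshold are
$$
Z(t)=g_{\widehat v(t)}(\mathbf N_t),\qquad \beta(t,\delta)=MK\log(t^2+t)+f^{-1}(\delta),
$$
where $f(x)=e^{-x}\sum_{k=0}^{MK-1}x^k/k!$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$. The algorithm stops at
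$$
\tau_\delta=\min\{t\ge K:Z(t)>\beta(t,\delta)\}
$$
and recommends the empirical best arms.

The arm selection rule does not involve $\delta$. We therefore let it run forever, so that all the times $\tau_\delta$ are defined on one trajectory.

### 4.3 Performance of MO-BAI

MO-BAI is $\delta$-PAC by a separate result of Chen et al. (2025, Proposition 4.1), which we do not use. Their main theorem is the following.

**Theorem 4.1** (Chen et al., 2025, Theorem 4.2). *For every $\eta>0$ and $v\in\mathcal P$, the stopping time of MO-BAI satisfies*
$$
\limsup_{\delta\downarrow0}\frac{\mathbb E_v[\tau_\delta]}{\log(1/\delta)}\le(1+\eta)\,c^*(v)
$$
*and*
$$
\limsup_{\delta\downarrow0}\frac{\tau_\delta}{\log(1/\delta)}\le(1+\eta)\,c^*(v)\qquad\text{almost surely}.
$$

## 5 Proof of Theorem 4.1

We first show that $Z(t)$ grows linearly at nearly the optimal rate, and then compare it with the threshold. Fix $v\in\mathcal P$, $\eta>0$ and $\theta\in(0,1)$. Each approximation below costs a factor $\theta$, and we let $\theta\uparrow1$ at the end.

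Let $\bar\omega$ maximise $g_v$ over $\Gamma^{(\eta)}$, and put $G=g_v(\bar\omega)>0$. For every $\omega\in\Gamma$, the vector $\omega/(1+\eta)+\kappa\mathbf 1$ lies in $\Gamma^{(\eta)}$. Hence $G\ge g_v(\omega)/(1+\eta)$ by (2), and so
$$
1/G\le(1+\eta)\,c^*(v).
\tag{6}
$$

### 5.1 Bounding the Growth of $Z(t)$

The first lemma is deterministic. Part (b) says that adding $\mathbf s$ to a large allocation increases $g_v$ by nearly the surrogate value, or more.

**Lemma 5.1.** *For all $\omega,\mathbf s\in\Gamma^{(\eta)}$ and $n>0$,*

(a) $h_v(\omega,\mathbf s)\ge g_v(\mathbf s)$;

(b) $g_v(n\omega+\mathbf s)\ge g_v(n\omega)+\dfrac{\kappa n}{\kappa n+1}\,h_v(\omega,\mathbf s)$.

*Proof.* Fix $m$, put $j=i_m^*(v)$, and fix $i\ne j$. Write $(x,y)=(n\omega_i,n\omega_j)$ and $(a,b)=(s_i,s_j)$. The gradient of $\phi$ at $(\omega_i,\omega_j)$ is $(y^2,x^2)/(x+y)^2$, and its inner product with $(\omega_i,\omega_j)$ is $\phi(\omega_i,\omega_j)$. The $(i,m)$ term of (3) therefore equals
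$$
\frac{\Delta_{i,m}^2(v)}2\,\ell,\qquad\text{where}\quad \ell=\frac{y^2a+x^2b}{(x+y)^2}\ge0.
\tag{7}
$$
Clearing denominators gives the two identities
$$
\ell-\phi(a,b)=\frac{(ya-xb)^2}{(x+y)^2(a+b)},
\qquad
\phi(x+a,y+b)-\phi(x,y)=\frac{(x+y)\,\ell+ab}{x+y+a+b}.
\tag{8}
$$
The first shows that $\ell\ge\phi(a,b)$. Since $x+y\ge\kappa n$ and $a+b\le1$, the second shows that
$$
\phi(x+a,y+b)\ge\phi(x,y)+\frac{\kappa n}{\kappa n+1}\,\ell.
$$
Multiply both inequalities by $\Delta_{i,m}^2(v)/2$ and minimise over $(i,m)$. This gives (a), and it gives (b) because the minimum of a sum is at least the sum of the minima. $\square$

Call an instance $u\in\mathcal P$ *accurate* if $I^*(u)=I^*(v)$ and
$$
\theta\,\Delta_{i,m}^2(v)\le\Delta_{i,m}^2(u)\le\theta^{-1}\Delta_{i,m}^2(v)\qquad\text{for all }i,m.
$$
By (1) and (7), each term in the minima defining $g$ and $h$ is a squared gap times a nonnegative factor. That factor depends on the instance only through its best arms. Hence every accurate $u$ satisfies, pointwise,
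$$
g_u\ge\theta g_v,\qquad h_u\ge\theta h_v,\qquad h_v\ge\theta h_u.
\tag{9}
$$

The next lemma contains all the probability in the proof. Its first step is the standard cumulative tracking argument (cf. Garivier and Kaufmann, 2016).

**Lemma 5.2.** *There is a random integer $T\ge K$, not depending on $\delta$, such that $\mathbb E_v[T]<\infty$ and, for all $t\ge T$,*
$$
\widehat v(t)\text{ is accurate},\qquad \mathbf N_t\ge\theta\,\mathbf W_t,\qquad \frac{\kappa t}{\kappa t+1}\ge\theta.
\tag{10}
$$

*Proof.* By (5), the entries of $\mathbf B_t$ always sum to zero. The entries of $\mathbf B_{t-1}+\mathbf s_t$ thus sum to one, so the largest of them is positive. Only that entry is reduced in (5), and it is reduced by one. By induction, every entry of $\mathbf B_t$ is at least $-1$. As the entries sum to zero, each is also at most $K$. Therefore $N_{i,t}\ge W_{i,t}-K$ for all $i$ and all $t\ge K$.

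Since $v\in\mathcal P$, we can choose $\xi>0$ such that every array within $\xi$ of $v$ in each entry is accurate. Let $L$ be the largest $n$ such that
$$
\Big|\frac1n\sum_{k=1}^nX_{i,m}(k)-\mu_{i,m}\Big|>\xi\qquad\text{for some }(i,m),
$$
with $L=0$ if there is no such $n$, and $L=\infty$ if there are infinitely many. Since $L$ is at most the sum of all such $n$, the Gaussian tail bound gives
$$
\mathbb E_v[L]\le\sum_{n\ge1}n\cdot2KM\,e^{-n\xi^2/2}<\infty.
$$

Set $T=\big\lceil(L+K)/((1-\theta)\kappa)\big\rceil$. For $t\ge T$ and every arm $i$,
$$
(1-\theta)W_{i,t}\ge(1-\theta)\kappa t\ge L+K,
\qquad\text{and hence}\qquad
N_{i,t}\ge\theta W_{i,t}+L.
$$
In particular $N_{i,t}>L$ for every $i$, so $\widehat v(t)$ is accurate. The same inequality gives $\mathbf N_t\ge\theta\mathbf W_t$. Finally, $(1-\theta)\kappa t\ge K\ge\theta$, which rearranges to the last claim in (10). $\square$

**Lemma 5.3.** *Almost surely, $Z(t)\ge\theta^5G\,(t-3T)$ for all $t\ge3T$.*

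*Proof.* Let $t>3T$, and write $u=\widehat v(d_t)$ and $\omega=\widehat\omega_{t-1}$. Since $d_t\ge t/3>T$, the instance $u$ is accurate. Thus
$$
h_v(\omega,\mathbf s_t)\ \ge\ \theta\,h_u(\omega,\mathbf s_t)\ \ge\ \theta\,h_u(\omega,\bar\omega)\ \ge\ \theta^2h_v(\omega,\bar\omega)\ \ge\ \theta^2G,
\tag{11}
$$
where the four steps use (9), (4), (9) and Lemma 5.1(a), in that order.

Now apply Lemma 5.1(b) with $n=t-1\ge T$, so that $n\omega=\mathbf W_{t-1}$. By (10) and (11),
$$
g_v(\mathbf W_t)\ge g_v(\mathbf W_{t-1})+\theta^3G\qquad\text{for all }t>3T.
\tag{12}
$$
Summing (12), and using $g_v\ge0$, gives $g_v(\mathbf W_t)\ge\theta^3G(t-3T)$ for all $t\ge3T$. For such $t$, it follows from (10), (9) and (2) that
$$
Z(t)=g_{\widehat v(t)}(\mathbf N_t)\ge\theta\,g_v(\mathbf N_t)\ge\theta^2g_v(\mathbf W_t)\ge\theta^5G\,(t-3T).\qquad\square
$$

### 5.2 Bounding the Stopping Time $\tau_\delta$

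*Proof of Theorem 4.1.* For $x>0$,
$$
f(x)\le\frac{e^{-x}}{(1-\theta)^{MK}}\sum_{k\ge0}\frac{((1-\theta)x)^k}{k!}=\frac{e^{-\theta x}}{(1-\theta)^{MK}}.
$$
Taking $x=f^{-1}(\delta)$ gives $\theta f^{-1}(\delta)\le\log(1/\delta)+MK\log\frac1{1-\theta}$. Moreover, $\log(t^2+t)=o(t)$. Hence there is a deterministic constant $C\ge0$ such that, for all $t\ge1$ and $\delta\in(0,1)$,
$$
\beta(t,\delta)\le\theta^{-1}\log(1/\delta)+(\theta^5-\theta^6)\,G\,t+C.
\tag{13}
$$
By Lemma 5.3 and (13), for all $t\ge3T$,
$$
Z(t)-\beta(t,\delta)\ge\theta^6Gt-3GT-C-\theta^{-1}\log(1/\delta).
$$
The least integer $t$ that makes the right-hand side positive exceeds $3T$, so the algorithm has stopped by that time. Thus, almost surely,
$$
\tau_\delta\le\frac{\log(1/\delta)}{\theta^7G}+\frac{3T+C/G}{\theta^6}+1\qquad\text{for all }\delta\in(0,1).
\tag{14}
$$

Neither $T$ nor $C$ depends on $\delta$, and $\mathbb E_v[T]<\infty$. Divide (14) by $\log(1/\delta)$ and let $\delta\downarrow0$, once after taking expectations and once pathwise. By (6), both upper limits in the theorem are at most $\theta^{-7}(1+\eta)c^*(v)$, the second almost surely. Letting $\theta\uparrow1$ along a sequence completes the proof. $\square$

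**Remark 1.** The refresh times enter the proof only through the inequality $d_t\ge t/3$. Theorem 4.1 therefore holds for every schedule with $\max\{K,t/3\}\le d_t\le t-1$. This includes $d_t=t-1$, where the algorithm always uses its latest estimates.

**Remark 2.** The original analysis uses the bound $|B_{i,t}|\le1$ (Chen et al., 2025, proof of Lemma F.14). The tracking rule alone does not guarantee this: for arbitrary proportions in $\Gamma$, a buffer entry can reach $\sum_{k=2}^K1/k$ (Degenne et al., 2020). The bound $B_{i,t}\le K$ from the proof of Lemma 5.2 holds for all proportions and is enough for the theorem.

## 6 Conclusions and Future Work

The guarantee for MO-BAI comes down to the one-round inequality (12): after an integrable time, each round increases the true objective by nearly its optimal value over $\Gamma^{(\eta)}$. The bounds in expectation and almost surely then follow together, with or without the doubling schedule.

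Our argument exploits the Gaussian form of (1), in which each term is a squared gap times a function of the allocation. It would be interesting to find equally direct substitutes for (8) and (9) in other exponential families, where this factorisation is not available.

## References

Chen, Z., Karthik, P. N., Chee, Y. M., and Tan, V. Y. F. (2025). Optimal multi-objective best arm identification with fixed confidence. *AISTATS*, PMLR 258:1162–1170. Result numbers refer to arXiv:2501.13607.

Das, U., Azize, A., and Basu, D. (2027). Safely optimal: Pure exploration in bandits with unknown linear constraints. arXiv:2612.41198.

Degenne, R., Koolen, W. M., and Ménard, P. (2019). Non-asymptotic pure exploration by solving games. *NeurIPS*. arXiv:1906.10431.

Degenne, R., Shao, H., and Koolen, W. M. (2020). Structure adaptive algorithms for stochastic bandits. *ICML*. arXiv:2007.00969.

Drugan, M. M. and Nowé, A. (2013). Designing multi-objective multi-armed bandits algorithms: A study. *IJCNN*.

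Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*. arXiv:1602.04589.

Jaggi, M. (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Liu, X., Qin, C., and You, W. (2025). Pure exploration via Frank–Wolfe self-play. arXiv:2509.19901.

Vladarean, M.-L., Doikov, N., Jaggi, M., and Flammarion, N. (2023). Linearization algorithms for fully composite optimization. *COLT*. arXiv:2302.12808.

Wang, P.-A., Tzeng, R.-C., and Proutiere, A. (2021). Fast pure exploration via Frank–Wolfe. *NeurIPS*.
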